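# Sums versus higher criticism: how many sums are enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations by Li and Siegmund [*Ann. Statist.* **43** (2015) 1323–1350], a test built from two sums of scores is more powerful than the modified Berk–Jones test. We determine how far this advantage can go, in terms of worst-case Bahadur efficiency against one-sided normal mixtures. For mixtures at a known Kullback–Leibler divergence $\delta\to0$ from the null and for fixed $K$, the best test with a convex acceptance region in $K$ sums is asymptotically $\pi K$ times as efficient as the Berk–Jones test. If the divergence is only known to be at least $\delta$, the Berk–Jones efficiency remains of order $\{\log(1/\delta)\}^{-1/2}$, while the best efficiency of such a $K$-sum test is $\delta^{\Theta(1/K)}$, up to constant factors. For Bonferroni combinations of sums, the optimal exponent is asymptotic to $(3-2\sqrt2)/K$ as $K\to\infty$.

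## 1. Introduction

Li and Siegmund (2015) compare several tests of the hypothesis that $n$ independent $p$-values are all uniform. They prefer to the higher criticism statistic of Donoho and Jin (2004) the statistic of Berk and Jones (1979), which is equivalent to
$$\max_{k\le n/2,\ p_{(k)}<k/n}\mathrm{kl}(k/n,p_{(k)}),\qquad \mathrm{kl}(q,t)=q\log\frac qt+(1-q)\log\frac{1-q}{1-t}.$$
They also study a modification with $q\log(q/t)-(q-t)$ in place of $\mathrm{kl}(q,t)$. We call these tests BJ and MBJ, and take $p_i=1-\Phi(X_i)$.

Their last table introduces a competitor due to Siegmund, Yakir and Zhang (2011). In the one-sided form used by Xie and Siegmund (2013), it is the sum
$$\sum_{i=1}^n\log\{1-p_0+p_0\exp[(X_i^+)^2/2]\}.\tag{1}$$
A Bonferroni combination of two such sums beats MBJ in every row of that table, for signal fractions from 0.005 to 0.5. This raises the question of whether a few sums, perhaps with better scores, can replace a maximum over $n/2$ order statistics.

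Earlier work is encouraging. Chan (2017) and Hu, Huang, Chen and Chan (2023) obtain first-order optimality in sparse detection problems from a single sum. Their scores involve $e^{x^2/4}$ or $p^{-1/2}$, and we borrow this shape in Section 3. Zhong, Chen and Xu (2013) and Zhang, Tong, Landers and Wu (2020) demonstrate advantages of thresholded sums.

On the other side, Chan and Walther (2015) prove first-order optimality of a penalized Berk–Jones scan. Porter and Stewart (2020) show that higher criticism is inferior to the generalized likelihood ratio test at higher order, and Pensia, Jog and Loh (2024) study the logarithmic loss caused by reducing each observation to one bit. Maximin efficiency as a criterion goes back at least to Gastwirth (1966). We know of no earlier bound for this problem that applies to every choice of $K$ scores.

We have three aims:

1. to find the loss incurred by using only $K$ values of $p_0$ in (1);
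2. to find the best that any $K$ sums can do when tuned to one significance level;
3. to show that no fixed number of sums can keep up with the Berk–Jones statistics over a wide range of levels.

Section 2 defines the criterion and gives two benchmarks. Sections 3 and 4 treat one level and many levels, respectively. Section 5 discusses the scope of the results, and the Appendix contains the proofs.

## 2. Efficiency

### 2.1. Definitions

The $X_i$ are i.i.d., with law $P=N(0,1)$ under the null and
$$Q=(1-\varepsilon)N(0,1)+\varepsilon N(\mu,1),\qquad 0<\varepsilon\le1,\quad \mu>0,$$
under the alternative. Write $D=D(Q\|P)$ for the Kullback–Leibler divergence.

A *test* specifies a rejection region of level $\alpha$ for each $n$ and $\alpha$. Its *slope* $s(Q)$ is the supremum of those $c>0$ for which the power at level $e^{-nc}$ tends to one, and is zero if there are none. Exponentially small levels are also the setting of Li and Siegmund's approximation theorem. We always have $s\le D$, with equality for the likelihood ratio test, and $s/D$ is the Bahadur efficiency [Bahadur (1971)]. Put
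$$\mathrm{eff}(\delta)=\inf_{Q:\,D=\delta}\frac{s(Q)}{D},\qquad \mathrm{eff}_*(\delta)=\inf_{Q:\,D\ge\delta}\frac{s(Q)}{D},\qquad L=\log(1/\delta).$$
The first criterion concerns alternatives at the limit of detection for the level $e^{-n\delta}$. The second covers that level and all smaller ones. It is the relevant criterion when a $p$-value is reported before the correction for multiplicity is known.

We consider four classes of tests.

- A *boundary test* rejects when $p_{(k)}\le c_k$ for some $k$, where the $c_k$ depend on $n$ and $\alpha$. Higher criticism, BJ and MBJ are examples.
- A *$K$-sum test* accepts when $(\sum_i g_1(X_i),\dots,\sum_i g_K(X_i))$ lies in a convex set, which may depend arbitrarily on $n$ and $\alpha$. The scores $g_j$ are integrable under every $N(\mu,1)$ with $\mu\ge0$. They may depend on $\delta$, but not on $n$ or $\alpha$.
- A *Bonferroni $K$-sum test* is the special case that rejects when some sum exceeds its upper $\alpha/K$ null quantile. The methods of Fisher and Stouffer have $K=1$.
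- An *SYZ test* is a Bonferroni test whose sums have the form (1).

### 2.2. Two benchmarks

Let $\beta=2/(\pi L)^{1/2}$.

**Theorem 2.1.** *As $\delta\to0$:*

(i) *BJ and MBJ satisfy $\mathrm{eff}(\delta)\sim\mathrm{eff}_*(\delta)\sim\beta$, and every boundary test has $\mathrm{eff}(\delta)\le(1+o(1))\beta$.*

(ii) *Over SYZ tests with any finite number of values of $p_0$, the suprema of $\mathrm{eff}(\delta)$ and $\mathrm{eff}_*(\delta)$ are both asymptotic to $3\beta$.*

Thus no other boundary improves asymptotically on the Berk–Jones worst case, but sufficiently many sums do.

## 3. One level

### 3.1. Finitely many values of $p_0$

**Theorem 3.1.** *Fix $K$ and let $\delta\to0$. Over SYZ tests with $K$ values of $p_0$,*
$$\sup\mathrm{eff}(\delta)=\delta^{\eta_K+o(1)},\qquad \eta_K=\frac1{(2K-1)^2+1}.$$

The exponent is $1/2$ for one value and $1/10$ for two. A second value therefore helps greatly, but the test is still eventually worse than MBJ.

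### 3.2. Arbitrary scores

**Theorem 3.2.** *Fix $K$ and let $\delta\to0$. Over all $K$-sum tests,*
$$\sup\mathrm{eff}(\delta)\sim\pi K\beta,$$
*and a Bonferroni $K$-sum test attains this asymptotically.*

In the worst case, then, one tuned sum is slightly better than any number of sums of the form (1).

Informally, when $2\mu<(2L)^{1/2}$ the information lies within distance $O(1)$ of $x=2\mu$. A threshold count uses a window of width about $L^{-1/2}$. A single sum must spread its weight over an interval of length about $L^{1/2}$. The two losses have the same order, and their ratio turns out to be $\pi$.

## 4. Many levels

### 4.1. A bound for all scores

Our main result shows that the advantage in Theorem 3.2 depends on knowing the level.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for all $K\ge1$ and $0<\delta\le1/2$, the supremum over $K$-sum tests satisfies*
$$c\,\delta^{C/K}\le\sup\mathrm{eff}_*(\delta)\le C\,\delta^{c/K}.$$
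*A Bonferroni test achieves the lower bound. The upper bound holds even if $\mu$ is known to equal $(L/2)^{1/2}$.*

For small $\delta$, the number of sums needed to match the Berk–Jones value of $\mathrm{eff}_*$ is therefore of exact order $L/\log L$. The number needed to keep $\mathrm{eff}_*$ bounded away from zero is of exact order $L$.

The idea of the proof is that an efficient score must level off where the signal density overtakes the null density. Scores that level off at well separated points are linearly independent.

### 4.2. The exponent for Bonferroni tests

**Theorem 4.2.** *Fix $K$ and let $\delta\to0$. Uniformly over Bonferroni $K$-sum tests,*
$$\mathrm{eff}_*(\delta)\le\delta^{(3-2\sqrt2)/K+o(1)}.$$
*There are numbers $\gamma_K$, tending to zero as $K\to\infty$, and SYZ tests with $K$ values for which*
$$\mathrm{eff}_*(\delta)\ge\delta^{(3-2\sqrt2+\gamma_K)/K+o(1)}.$$

For large $K$, no other scores improve the leading constant in the exponent achieved by (1). Table 1 collects the results.

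**Table 1.** Best worst-case efficiency, for fixed $K$ and $\delta\to0$

| Tests | One level | Many levels |
|---|---|---|
| Boundary tests (attained by BJ, MBJ) | $\beta$ | $\beta$ |
| SYZ, any number of values | $3\beta$ | $3\beta$ |
| SYZ, $K$ values | $\delta^{\eta_K+o(1)}$ | $\delta^{\Theta(1/K)}$ |
| All $K$-sum tests | $\pi K\beta$ | $\delta^{\Theta(1/K)}$ |

## 5. Discussion

A few tuned sums can beat the Berk–Jones statistics by a constant factor in the worst case, and Theorem 3.2 gives the largest possible factor. Over a wide range of levels, any fixed number of sums loses a power of $\delta$, whereas the Berk–Jones statistics lose only $L^{1/2}$. This gives a further reason for Li and Siegmund's preference for them.

In these results $n\to\infty$ first, and the alternatives are one-sided. In Li and Siegmund's copy number example, $\log(1/\alpha)/n\approx0.025$, so $L$ is only about 3.7. The theorems limit how far their numerical findings can be extrapolated, and do not predict the entries of their table. We have not determined whether the constant $3-2\sqrt2$ persists for general convex acceptance regions.

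## Appendix: Proofs

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail, $M=\bar\Phi/\varphi$, and $a=(2L)^{1/2}$. Expectations under $P$ and $N(\mu,1)$ are $E$ and $E_\mu$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, except that in asymptotic arguments they may depend on quantities held fixed. Set
$$\ell(x)=e^{\mu x-\mu^2/2},\qquad v=\varepsilon\ell=e^{\mu(x-\xi)},\qquad u=v-\varepsilon,\qquad \Delta(x)=E[u;X>x].$$
This defines $\xi\ge\mu/2$. We have $dQ/dP=1+u$ and $\ell^2\varphi=e^{\mu^2}\varphi(\cdot-2\mu)$.

Let $h(r)=(1+r)\log(1+r)-r$ and $\psi(t)=e^t-1-t$. Then $D=Eh(u)$, and Young's inequality reads
$$rt\le h(r)+\psi(t),\qquad r\ge-1.\tag{2}$$
The ratio $h(r)/r^2$ decreases from 1 to 0 on $[-1,\infty)$ and has limit $1/2$ at zero. For $r\ge0$, $\frac12r\log(1+r)\le h(r)\le r\log(1+r)$. We also use
$$D\le Eu^2\le\varepsilon^2\min(\mu,1)^2e^{\mu^2},\tag{3}$$
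$$\Delta(x)\gtrsim E[v;X>x]\qquad(x\ge0,\ \mu\ge1).\tag{4}$$

### A.1. Slopes

Define
$$J(f)=E[uf-\psi(f)],\qquad s(g)=\sup_{\lambda\ge0,\ c\in\mathbb R}J(\lambda g+c)=\sup_{\lambda\ge0}\{\lambda E_Qg-\log Ee^{\lambda g}\},$$
and let $1_x$ be the indicator of $(x,\infty)$.

**Claim A.1.**

(a) *A $K$-sum test has slope at most $\sup_{f\in V}J(f)$, where $V=\mathrm{span}(1,g_1,\dots,g_K)$.*

(b) *A Bonferroni test has slope $\max_js(g_j)$.*

(c) *A boundary test has slope at most $\sup_xs(1_x)$. BJ and MBJ have slope at least $\sup_\lambda J(\lambda1_x)=\bar\Phi(x)h(\Delta(x)/\bar\Phi(x))$ whenever $Q(X>x)<1/2$.*

*Proof.* (a) We may assume that $1,g_1,\dots,g_K$ are linearly independent. Put $g=(g_1,\dots,g_K)$, $m=E_Qg$, and $I(y)=\sup_\lambda\{\lambda\cdot y-\log Ee^{\lambda\cdot g}\}$. Then $I(m)=\sup_VJ$.

The means of $g$ under the laws $(1+b)Q$, with $|b|\le1/2$ and $E_Qb=0$, fill a neighborhood of $m$. These laws have finite divergence from $P$. Hence the convex function $I$ is finite, and so continuous, near $m$.

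Given $c>I(m)$, take a simplex around $m$ with $I<c$ at its vertices. Cramér's lower bound states that an open ball about $y$ contains the sample mean with probability at least $e^{-nI(y)-o(n)}$ [Dembo and Zeitouni (1998), Corollary 6.1.6]. So the acceptance region at level $e^{-nc}$, scaled by $1/n$, eventually meets a small ball about each vertex. By convexity it contains a fixed neighborhood of $m$, and the power tends to zero.

(b) Chernoff's bound and the law of large numbers give the lower bound. Now let $c>s(g_j)$. If $E_Qg_j\ge Eg_j$, the argument in (a) shows that the $j$th component has power tending to zero. If $E_Qg_j<Eg_j$, the law of large numbers shows the same.

(c) A binomial$(n,t)$ variable equals $k$ with probability at least $e^{-n\,\mathrm{kl}(k/n,t)}/(n+1)$. Rejection at level $e^{-nc}$ therefore requires $\mathrm{kl}(k/n,p_{(k)})\ge c-o(1)$ for some $p_{(k)}<k/n$. Fix a small $t_0>0$.

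- For $p_{(k)}\in[t_0,1-t_0]$, this quantity is at most $\sup_xs(1_x)+o(1)$, by the Glivenko–Cantelli theorem.
- For $p_{(k)}>1-t_0$, it is at most $-\log(1-t_0)$.
- For $p_{(k)}<t_0$, it is at most $n^{-1}\sum_i\log(1/p_i)1\{p_i<t_0\}$, whose limit under $Q$ tends to zero with $t_0$.

This proves the upper bound. For BJ and MBJ, the Chernoff and union bounds show that the critical value is at most $c+(\log n)/n$. Taking $k=\#\{i:X_i>x\}$ gives the lower bound. ∎

**Claim A.2.** *Let $\varepsilon\le1/2$. If $J(f)\ge0$, then $E\psi(f)\le8D$. Moreover, as $D\to0$, uniformly over nonconstant $g\ge0$ that have finite variance and vanish on $(-\infty,0)$,*
$$s(g)\le(1+o(1))\frac{(Eug)^2}{2\operatorname{Var}g}.$$

*Proof.* By (2), $E\psi(f)\le Euf\le\frac12E\psi(f)+\frac12Eh(2u)$, and $h(2u)\le8h(u)$. This gives the first assertion.

If $f=\lambda g+c$ has $J(f)\ge0$, then $\psi(c)\le16D$, so $c\to0$. Since $f\ge c$, we obtain $E\psi(f)\ge(1-o(1))\lambda^2\operatorname{Var}(g)/2$. Now maximize over $\lambda$. ∎

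### A.2. Normal estimates

For $y\ge0$ put $H(y)=E[v(X^2-y^2);X>y]$.

**Claim A.3.**

(a) $H(y)\ge E[v;X>y]\ge v(y)\bar\Phi(y)$.

(b) $D\lesssim v(y)^2\varphi(y)M(2\mu-y)+\{1+\log(1+v(y))\}H(y)$.

(c) *If $\mu\to\infty$ and $\xi-2\mu$ is bounded below, then $D\sim\frac12\varepsilon^2e^{\mu^2}\Phi(\xi-2\mu)$.*

(d) *Fix $0<\eta<1/4$. Uniformly for $\eta a\le\mu\le(\frac12-\eta)a$, the solution of $D=\delta$ satisfies $\varepsilon^2e^{\mu^2}\sim2\delta$ as $\delta\to0$.*

*Proof.* (a) The conditional mean $E_\mu[X^2-y^2\mid X>y]$ increases with $\mu$ and is at least 1 at $\mu=0$.

(b) We have $h(u)\le h(v)+\varepsilon^2$ and $Eh(v)\ge h(\varepsilon)\ge\varepsilon^2/3$. Hence $D\le4Eh(v)$. On $X\le y$, use $h(v)\le v^2$ and integrate. On $X>y$, use
$$h(v)\le v\{\log(1+v(y))+\mu(X-y)\}.$$
Under $N(\mu,1)$ conditioned on $X>y$, the variables $X-y$ and $X+y$ are positively correlated, and $X+y$ has mean at least $\mu$. Thus $E[v\mu(X-y);X>y]\le H(y)$.

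(c) The function $u^2\varphi/(\varepsilon^2e^{\mu^2})$ differs from $\varphi(\cdot-2\mu)$ by $o(1)$ in $L^1$. The bounded ratio $h(u)/u^2$ tends to $1/2$ at any fixed distance below $\xi$, and to 0 at any fixed distance above it.

(d) We have $\varepsilon^2e^{\mu^2}=e^{-2\mu^2-2\mu(\xi-2\mu)}$. Setting this equal to a fixed multiple of $\delta$ forces $\xi-2\mu\to\infty$. Apply (c) and the monotonicity of $D$ in $\varepsilon$. ∎

Let $G_y$ be the score in (1) with $p_0=e^{-y^2/2}$, and put
$$S_y=EuG_y,\qquad R_y=\frac{S_y^2}{\varepsilon^2e^{\mu^2}\operatorname{Var}G_y}.$$

**Claim A.4.**

(a) *$\operatorname{Var}G_y\asymp EG_y^2\asymp\bar\Phi(y)$, and $E\psi(\lambda G_y)\lesssim\lambda^2\bar\Phi(y)$ for $0\le\lambda\le1/2$. Consequently $s(G_y)\gtrsim\min\{S_y,S_y^2/\bar\Phi(y)\}$.*

(b) *If $\mu\ge1$ and $0\le y'\le y$, then $S_{y'}\gtrsim H(y)$.*

(c) *If $y,\mu\le2a$, then $S_y^2\ge D\,\bar\Phi(y)\,e^{-(y-2\mu)^2/2-O(a)}$.*

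(d) *As $\mu\to\infty$, $R_y\sim12\varphi(y-2\mu)/y$ uniformly for $|y-2\mu|\le\mu^{1/2}$. For $\mu\ge1$,*
$$R_y\lesssim y^3\varphi(y-2\mu)\quad(y\ge\mu),\qquad R_y\lesssim\mu^5e^{y^2/2-\mu^2}\quad(y<\mu).$$
*Part (d) also holds for $1_y$ in place of $G_y$, with 4 in place of 12.*

*Proof.* The score vanishes for $x\le0$. For $x>0$ put $\zeta=(x^2-y^2)/2$. Then $\zeta^+\le G_y\le\log(1+e^\zeta)$, and so
$$G_y^2e^{G_y/2}\varphi(x)\lesssim\varphi(y)e^{-|\zeta|/4}.\tag{5}$$
These bounds give (a).

Next, $S_y=\int_0^\infty G_y'(x)\Delta(x)\,dx$, where $G_y'\ge0$ everywhere and $G_y'(x)\ge x/2$ for $x\ge y$. Together with (4), this gives (b).

On $[y,y+1]$ we have $\Delta(x)\ge\varepsilon\min(\mu,1)\varphi(|y-\mu|+2)$. Part (c) follows from (3) and the identity $\mu^2+(y-\mu)^2=y^2/2+(y-2\mu)^2/2$.

For (d), substitute $x=y+t/y$. Dominated convergence, justified by (5), gives
$$\frac{S_y}{\varepsilon}\sim\frac{\varphi(y-\mu)}y\int\log(1+e^t)e^{-t/2}dt,\qquad \operatorname{Var}G_y\sim\frac{\varphi(y)}y\int\log^2(1+e^t)e^{-t}dt.$$
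The integrals equal $2\pi$ and $\pi^2/3$. For $1_y$ the corresponding values are 2 and 1.

If $y\ge\mu$, use $G_y\le e^\zeta$ below $y$ and $G_y\le1+\zeta$ above it to get $E_\mu G_y\lesssim y\varphi(y-\mu)$. In all cases $E_\mu G_y\le1+\mu^2$. The indicator satisfies the same two bounds, which complete the proof. ∎

For $\mu\ge1$ define
$$y_*=\min(\xi,2\mu),\quad w=2\mu-y_*,\quad \rho=v(y_*)\le1,\quad A=\frac{\rho^2\varphi(y_*)}{1+w},\quad B=\rho H(y_*).$$

**Claim A.5.** *If $\mu\le4$, then $s(G_0)$ and the slopes of BJ and MBJ are $\gtrsim D$. If $\mu\ge1$, then:*

(a) *$D\lesssim A+B$ and $A\lesssim y_*B/(1+w)$.*

(b) *For $y\le y_*$, $s(G_y)\gtrsim B\min\{1,\max(\bar\Phi(y_*),B)/\bar\Phi(y)\}$.*

(c) *If $D\ge\delta$ and $\delta$ is small, then $s(G_a)\gtrsim D/a^2$ for $y_*\ge a$, and $s(G_a)\gtrsim D$ for $y_*\ge2a$.*

(d) *BJ and MBJ have slope $\gtrsim B$.*

*Proof.* For $\mu\le4$, both $S_0$ and $\Delta(5)$ are $\asymp\varepsilon\mu$, and (3) applies.

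The first bound in (a) is Claim A.3(b) if $y_*=\xi$, and is (3) if $y_*=2\mu$. The second follows from Claim A.3(a). Part (b) follows from Claims A.3(a) and A.4(a), (b).

For (c), we have $B\gtrsim D/a$ when $y_*\le2a$. When $y_*\ge2a$ we have $A\le\delta^4$, so $B\gtrsim D$. In both cases apply (b), using $\bar\Phi(a)\le\delta$.

For (d), let $x$ be the median of $N(\mu,1)$ conditioned to exceed $y_*$, and let $q=E[v;X>x]$. Since $x>\mu$, we have $Q(X>x)<1/2$. By Claim A.1(c) and (4), the slope is
$$\gtrsim q\log(1+v(x))\ge q\rho\mu(x-y_*).$$
The conditional excess $X-y_*$ has a log-concave density. Its first two moments are therefore $O(x-y_*)$ and $O((x-y_*)^2)$. Both $y_*$ and $x-y_*$ are $O(\mu)$, so $H(y_*)\lesssim q\mu(x-y_*)$. ∎

### A.3. Proof of Theorem 2.1

Let $c_0=4$ for boundary tests and $c_0=12$ for SYZ tests. Note that $\beta=4\varphi(0)/a$.

*Upper bounds.* Take $\mu=(\frac12-\eta)a$ and $D=\delta$. A threshold $x<0$ has $s(1_x)\le\Delta(x)^2/\operatorname{Var}1_x\le\varepsilon^2=o(\delta/a)$. For all other thresholds, Claims A.1, A.2, A.3(d) and A.4(d) bound the efficiency by $(1+o(1))c_0\varphi(0)/(2\mu)$. Let $\eta\to0$.

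*Lower bounds.* For the SYZ test, use $G_a$ and all $G_y$ with $y\in[0,2a]$ a multiple of $1/a$. It suffices to consider a sequence of alternatives with $D\ge\delta$ and efficiency $O(1/a)$.

Claim A.5 forces $A/B\gtrsim a$. Hence $y_*/(1+w)\gtrsim a$ and $\delta\lesssim A\le\varphi(y_*)$. It follows that $y_*\le a+o(1)$, $w=O(1)$ and $\mu\to\infty$.

Choose a grid point $y$ with $y_*^{-1/2}\le y_*-y\le2y_*^{-1/2}$. Let $g$ be $G_y$ or $1_y$, as appropriate, and put $\lambda=Eug/Eg^2$. Then $\lambda=O(v(y))\to0$, so $E\psi(\lambda g)\sim\lambda^2Eg^2/2$, by (5) in the case of $G_y$. Claims A.3(c) and A.4(d) give
$$\frac{J(\lambda g)}D\sim\frac{c_0\varphi(w)}{y_*\Phi(\xi-2\mu)}\ge\frac{c_0\varphi(0)}{y_*}.$$
The inequality is clear if $w=0$. If $w>0$, then $\xi-2\mu=-w$ and $\varphi(w)/\bar\Phi(w)\ge2\varphi(0)$. ∎

### A.4. Proof of Theorem 3.1

*Construction.* Write $\eta=\eta_K$ and take $y_j=(2j-1)\eta^{1/2}a$, so that $y_K^2=(1-\eta)a^2$. Let $D=\delta$.

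If $2\mu\le a$, some $y_j$ is within $\eta^{1/2}a$ of $2\mu$. Claim A.4(c) gives $S_{y_j}^2/\bar\Phi(y_j)\ge\delta^{1+\eta+o(1)}$, and hence $S_{y_j}\ge\delta^{1+o(1)}$.

If $2\mu>a$, Claim A.3(b) at $y=a$ shows that $v(a)\gtrsim1$ or $H(a)\gtrsim\delta$. In either case $S_{y_K}\gtrsim H(a)\gtrsim\delta/a$.

By Claim A.4(a), the slope is at least $\delta^{1+\eta+o(1)}$ in both ranges.

*Converse.* Suppose that $\mathrm{eff}(\delta)\ge\delta^\tau$ along a sequence, with $0<\tau<\eta$. Pass to a subsequence on which $y_j/a\to b_j\in[0,\infty]$, with $b_K$ the largest limit.

First take $\mu=a$ and $D=\delta$. Integrating $h(u)$ over $X>a$ shows that $\varepsilon\lesssim\delta$. Claim A.2 then gives $s(G_y)\lesssim a^4\delta^2/\bar\Phi(y)$. Hence $b_K^2\ge1-\tau$.

Next take $\mu=za/2$ with $0<z<1$. By Claims A.2, A.3(d) and A.4(d), some $j$ satisfies $\kappa(b_j,z)\le\tau$, where
$$\kappa(b,z)=\begin{cases}(b-z)^2,&b\ge z/2,\\ z^2/2-b^2,&b<z/2.\end{cases}$$
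The set of $z>0$ with $\kappa(b,z)\le\tau$ lies in $[b-\tau^{1/2},b+\tau^{1/2}]$ if $b\ge\tau^{1/2}$, and in $[0,2\tau^{1/2}]$ otherwise. Thus $K-1$ intervals of length $2\tau^{1/2}$ cover $(0,(1-\tau)^{1/2}-\tau^{1/2})$. This implies $\tau\ge\eta$, a contradiction. ∎

### A.5. Proof of Theorem 3.2

Put $m=\int\varphi^{1/2}$. Then $m^2=2(2\pi)^{1/2}$ and $m^2/a=\pi\beta$. Throughout, $D=\delta$.

*Converse.* Let $\eta a\le\mu\le(\frac12-\eta)a$. By Claim A.2, each $f\in V$ with $J(f)\ge0$ belongs to the symmetric convex body
$$\mathcal C=\{f\in V:E\psi(-|f|)\le8\delta\},$$
which does not depend on $\mu$. Choose a basis $(f_j)$ in $\mathcal C$ with maximal absolute determinant. Every member of $\mathcal C$ then has coefficients in $[-1,1]$.

Let $\Omega=\{\sum_j|f_j|\le1/a\}$. Markov's inequality gives $P(\Omega^c)\lesssim a^2\delta$. For $f\in\mathcal C$, (2) gives
$$J(f)\le E[uf-e^{-1/a}f^2/2;\Omega]+E[u^2;\Omega^c].\tag{6}$$
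By Hölder's inequality and Claim A.3(d), the last term is
$$\lesssim\delta e^{2\eta\mu^2}(a^2\delta)^{\eta/(1+\eta)}=o(\delta/a).$$

Take an $L^2(P)$-orthonormal basis $b_0,\dots,b_d$ of $\{f1_\Omega:f\in V\}$, with $b_0\propto1_\Omega$ and $d\le K$. The first term in (6) is at most $\frac12e^{1/a}\sum_j(Eub_j)^2$. Here $(Eub_0)^2\lesssim\varepsilon^2=o(\delta/a)$. For $j\ge1$,
$$Eub_j=\varepsilon e^{\mu^2/2}\,[(b_j\varphi^{1/2})*\varphi^{1/2}](2\mu).$$
Each convolution has squared $L^2(\mathbb R)$ norm at most $m^2$. Averaging over $2\mu$ in an interval of length $(1-4\eta)a$ produces a $\mu$ for which
$$\sup_VJ\le(1+o(1))\frac{Km^2\delta}{(1-4\eta)a}.$$
Apply Claim A.1(a) and let $\eta\to0$.

*Construction.* Set $\kappa=(2\delta)^{1/2}mK/a$ and $b^2=a^2+\frac12\log a$. Let
$$I_j=[(j-1)a/K-a^{1/2},\ ja/K+a^{1/2}]\cap[0,a].$$
Define
$$k_j=\{\kappa1_{I_j}+a^{-3/5}\delta^{1/2}1_{[a-1,a]}\}\varphi^{-1/2},\qquad g_j=k_j+a^{-3/5}\delta^{1/2}1_{(0,\infty)}+\tfrac12G_b.$$
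The first two terms of $g_j$ are uniformly $o(1)$, and $\bar\Phi(b)\asymp\delta a^{-5/4}$. Using Claim A.4(a) and the identity $\psi(f+g)=\psi(f)+e^f\psi(g)+(e^f-1)g$, we obtain
$$E\psi(g_j)\le(1+o(1))\frac{\kappa^2a}{2K}=(1+o(1))\frac{Km^2\delta}{a}.$$
It therefore suffices to show that $\max_jEug_j\ge(2-o(1))Km^2\delta/a$.

We have $Ek_j=O(\delta^{1/2}/a)$, and $u\ge-\varepsilon\min(\mu,1)$ on $[0,\infty)$. So the middle term of $g_j$ outweighs all negative contributions. This gives
$$Eug_j\gtrsim a^{-3/5}\delta^{1/2}\varepsilon\min(\mu,1),$$
and, when $\mu\ge1$,
$$Eug_j\ge Evk_j+\tfrac12S_b.$$
Put $z=2\mu-a$. Every sequence of alternatives has a subsequence in one of four cases.

1. *$\mu$ is bounded.* By (3), $Eug_j\gtrsim a^{-3/5}\delta$.

2. *$\mu\to\infty$ and $z\to-\infty$.* Here $\delta\le\frac12\varepsilon^2e^{\mu^2}+\varepsilon^2$. Some $I_j$ contains a neighborhood of $2\mu$ with diverging radius. Hence $Evk_j\ge(1-o(1))\kappa(2\delta)^{1/2}m$, which is the required bound.

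3. *$z$ is bounded below and $z\le a^{1/2}$.* Now $H(a)\lesssim v(a)\delta/a$, so Claim A.3(b) gives $v(a)\gtrsim(1+z^+)^{1/2}$. The interval $[a-1,a]$ contributes
$$Evk_j\gtrsim a^{-3/5}\delta\,v(a)/(1+z^+)\gtrsim\delta a^{-17/20}.$$

4. *$z>a^{1/2}$.* If $S_b=O(\delta/a)$ along a subsequence, then $H(b)=O(\delta/a)$ and $v(b)=O(a^{1/4})$. Claim A.3(b) at $y=b$ would give $\delta\lesssim\delta a^{-1/4}+\delta(\log a)/a$, which is false. Hence $aS_b/\delta\to\infty$. ∎

### A.6. Proof of Theorem 4.1

By monotonicity in $\delta$ and adjustment of the constants, we may assume that $\delta$ is small.

*Converse.* Fix $\mu=a/2$ and put $T=\mu^2/\{8(K+1)\}$. For $0\le i\le K+1$, let $Q_i$ be the alternative with
$$\xi_i=5\mu/4+2iT/\mu\in[5\mu/4,3\mu/2].$$
Put $t_i=\varphi(\xi_i)/\mu$. Claim A.3(b), and the fact that $u_i\ge1/2$ beyond $\xi_i$, give
$$D_i\asymp t_i.\tag{7}$$
In particular $D_i\ge\delta$. Direct calculation also gives $\varepsilon_i^2\lesssim t_ie^{-\mu^2/2}$.

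Suppose that the efficiency is at least $\vartheta>0$ at every $Q_i$. Choose $f_i\in V$ with $J_i(f_i)\ge\vartheta D_i/2$. Claim A.2 gives $E\psi(f_i)\lesssim t_i$, and Jensen's inequality gives $|Ef_i|\lesssim t_i^{1/2}$. Therefore
$$Ev_if_i\ge(c\vartheta-Ce^{-\mu^2/4})t_i.\tag{8}$$

We next bound the contributions to $Ev_if_i$ away from $\xi_i$. Let $\sigma\ge0$. For $0\le r\le1$ we have $r|t|\lesssim\psi(t)+r^2$. Apply this with $r=e^{\sigma/4}v_i$ on $X\le\xi_i-\sigma/\mu$. The integral of $v_i^2$ over that set is at most $2t_ie^{-\sigma/2}$, so
$$E[v_i|f_i|;X\le\xi_i-\sigma/\mu]\lesssim t_ie^{-\sigma/4}.\tag{9}$$
On the other side, apply (2) with $r=e^\sigma v_i$. Since $\xi_i-\mu\ge\mu/4$,
$$E[v_if_i^+;X\ge\xi_i+\sigma/\mu]\lesssim t_ie^{-\sigma}+t_i\int_\sigma^\infty(1+\sigma+r)e^{-r/4}dr\lesssim t_ie^{-\sigma/5}.\tag{10}$$
Taking $\sigma=0$ gives $Ev_if_i^+\lesssim t_i$. With (8), it follows that $Ev_i|f_i|\lesssim t_i$.

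The intervals $W_j=[\xi_j-T/\mu,\xi_j+T/\mu)$ are disjoint. Define
$$\Gamma_{ij}=(\varepsilon_i/t_i)\,E[\ell f_i;W_j],\qquad \gamma=e^{-T/10}.$$
The preceding estimates show that
$$\Gamma_{ii}\ge c\vartheta-C\gamma^2,\qquad |\Gamma_{ij}|\le C\gamma^{2(i-j)}\quad(j<i),\qquad \sum_{j>i}|\Gamma_{ij}|\le C.$$
If $\gamma\le1/2$, the similar matrix $(\gamma^{j-i}\Gamma_{ij})$ has absolute off-diagonal row sums $O(\gamma)$. Unless $\vartheta\lesssim\gamma$, it is strictly diagonally dominant and hence nonsingular. The $K+2$ functions $f_i$ would then be linearly independent, although $\dim V\le K+1$. Thus
$$\vartheta\lesssim\gamma=\delta^{1/\{160(K+1)\}}.$$
This bound is trivial when $\gamma>1/2$.

*Construction.* For $K<4$, use $G_0$ alone. Claim A.5 and its proof give efficiency $\gtrsim\delta^C$. We may now assume that $4\le K\le a^2$, since surplus sums can be duplicates.

Let $\omega$ be an integer power of 2 in $[12a/K,24a/K)$. Use the following scores:

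- $G_a$;
- $G_y$ for the multiples $y$ of $\omega$ in $[0,2a]$;
- $1_W\varphi^{-1/2}$ for the dyadic intervals $W\subset[0,2a]$ with $\omega\le|W|\le1$.

There are at most $2+6a/\omega\le K$ of them.

Claim A.5 settles the cases $\mu\le4$ and $y_*\ge2a$. In all other cases it gives slope $\gtrsim Be^{-3a\omega}$. If $(1+w)\omega\ge1/4$ or $1+w\ge y_*/4$, then $D\lesssim a\omega B$, and this suffices because $1\le a\omega\le48L/K$.

Otherwise one of our intervals $W$ lies in $[y_*-(1+w)^{-1},y_*]$ and has length at least $\{4(1+w)\}^{-1}$. On $W$ we have $v\le1$, $u\ge v/2$ and $v\varphi^{1/2}\asymp\rho\varphi(y_*)^{1/2}$. For a small absolute $c$, the function $f=c\rho\varphi(y_*)^{1/2}1_W\varphi^{-1/2}$ therefore satisfies
$$J(f)\ge E[vf/2-f^2]\gtrsim A.$$
Hence the slope is $\gtrsim\max(A,Be^{-3a\omega})\gtrsim D\delta^{C/K}$. ∎

### A.7. Proof of Theorem 4.2

Write $\preceq$ for inequality up to a factor $a^{O(1)}$. The minimum of $1/\theta+1/(1-2\theta)$ on $(0,1/2)$ is $3+2\sqrt2$, attained at $\theta=1-2^{-1/2}$.

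*Converse.* Use this value of $\theta$. For $0\le k\le K$ take
$$\xi_k^2=a+(a^2-2a)k/K,\qquad \mu_k=(1-\theta)\xi_k,\qquad d_k=e^{-\xi_k^2/2}.$$
As in (7), $D_k\asymp d_k/\xi_k$, so $D_k\ge\delta$. Let $\vartheta=\mathrm{eff}_*(\delta)$, which we may assume is at least $\delta$. By Claim A.1(b), a single score $g$ has efficiency at least $\vartheta$ at two of these alternatives, say $i<j$.

Center $g$ so that $Eg=0$, and put $\Lambda(\lambda)=\log Ee^{\lambda g}$. For $k=i,j$ choose $\lambda_k>0$ with
$$\lambda_kEv_kg-\Lambda(\lambda_k)\ge\vartheta D_k/2.$$
The variational inequality $\lambda E_\mu g\le\Lambda(\lambda)+\mu^2/2$ gives $\Lambda(\lambda_i)\le\varepsilon_i\mu_i^2\le1$. Thus $f=\lambda_ig^+$ has $E\psi(f)\le2$, and $\tau=Ef^2\le4$.

Let $\lambda=\vartheta D_j/(2Ev_jg)\le\lambda_j$. Convexity gives $\Lambda(\lambda)\le\vartheta D_j/2$, so $(\lambda/\lambda_i)^2\tau\lesssim\vartheta D_j$. Consequently
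$$Ev_if\ge\vartheta D_i/2,\qquad Ev_jf\ge\frac{\lambda_i}{\lambda}\,\frac{\vartheta D_j}2\gtrsim(\vartheta D_j\tau)^{1/2}.\tag{11}$$

For all $x$ we have $v_k(x)\le d_k^{1-\theta}e^{(1-\theta)x^2/2}$. Define $y\ge0$ by $e^{-y^2/2}=\tau/4$. Use the Cauchy–Schwarz inequality on $|X|\le y$, and (2) with $r=\tau^{-1}e^{(1-\theta)X^2/2}$ on $|X|>y$. This gives
$$Ev_kf\lesssim(1+y^2)\,d_k^{1-\theta}\tau^\theta.\tag{12}$$
The first inequality in (11) forces $y=O(a)$. Combining (11) and (12), we obtain
$$\vartheta\preceq(\tau/d_i)^\theta,\qquad \vartheta\preceq(d_j/\tau)^{1-2\theta}.$$
Eliminating $\tau$ gives $\vartheta^{3+2\sqrt2}\preceq d_j/d_i\le\delta^{1/K+o(1)}$, as required.

*Construction.* For bounded $K$, the score $G_0$ supplies a finite $\gamma_K$. For large $K$, put $K_2=\lceil K^{2/3}\rceil$ and $K_1=K-K_2$. Use $G_y$ for those $y\in[0,a]$ such that $y^2$ is a multiple of $a^2/K_1$ or $y$ is a multiple of $a/K_2$. There are at most $K$ such values.

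Claim A.5 gives efficiency $\delta^{o(1)}$ if $\mu\le4$ or $y_*\ge a$. It gives at least $\delta^{2K^{-16/15}+o(1)}$ if $y_*\le aK^{-2/5}$.

If $y_*=2\mu<a$, use the point $y$ of the second grid just below $y_*$. Since $D\lesssim\varphi(y_*)\preceq\bar\Phi(y)$, Claim A.4(a), (c) gives efficiency at least $\delta^{K^{-4/3}+o(1)}$.

In the remaining case $y_*=\xi\in(aK^{-2/5},a)$. Put $q(x)=\varepsilon\bar\Phi(x-\mu)$. Then $D\preceq q(\xi)$, and $q(x)\ge\bar\Phi(x)$ for $x\ge\xi$. Let $y_-\le\xi\le y_+$ be adjacent points of the first grid, and now set
$$\omega_\pm=|y_\pm^2-\xi^2|/a^2,\qquad \theta=(1-\mu/\xi)^+\in[0,1/2].$$
On $[y_-,y_+]$, the derivative of $-\log q$ with respect to $x^2/2$ is $\theta+O(K^{-1/5})+o(1)$. Up to factors $\delta^{O(K^{-6/5})+o(1)}$, we therefore have
$$q(y_\pm)=q(\xi)\delta^{\pm\theta\omega_\pm},\qquad \bar\Phi(y_-)=\bar\Phi(\xi)\delta^{-\omega_-}.$$
By Claims A.3(a) and A.4(a), (b), the scores $G_{y_+}$ and $G_{y_-}$ have efficiencies at least $\delta^{\theta\omega_+}$ and $\delta^{(1-2\theta)\omega_-}$, up to the same factors. Since $\omega_++\omega_-=1/K_1$,
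$$\min\{\theta\omega_+,(1-2\theta)\omega_-\}\le(3-2\sqrt2)/K_1.$$
All the other exponents above are $o(1/K)$, and $K_1\sim K$. ∎
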